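# Exact Search for Sparse Maximal Ancestral Graphs Takes Superexponential Time under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network on $n$ nodes can be found in time $2^n n^{O(1)}$. Exact methods for maximal ancestral graphs (MAGs) limit each c-component to $c$ nodes and $p$ parent relations, yet have no comparable guarantee. Assuming the Exponential Time Hypothesis (ETH), we determine for all fixed limits whether such a guarantee is possible. If $c=1$ or $p\le1$, time $2^n n^{O(1)}$ suffices for given local scores. In every other case, ETH rules out time $2^{o(n\log\log n)}$. The lower bound holds for the Gaussian BIC score itself, with a well-conditioned covariance matrix and polynomial sample size, and it holds even when a causal order is given. If nondeterministic linear-time Turing machines cannot be simulated in subexponential time, it rises to exclude time $n^{o(n)}$, matching exhaustive enumeration. For dynamic programs built from maxima and sums, we prove an $n^{\Omega(n)}$ bound with no complexity assumption.

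## 1 INTRODUCTION

Bayesian network structure learning (BNSL) is NP-hard [Chickering et al., 2004], but it is much easier than the size of its search space suggests. There are $n^{\Theta(n)}$ networks with at most two parents per node, and dynamic programming finds an optimal one in time $2^n n^{O(1)}$ [Koivisto and Sood, 2004, Silander and Myllymäki, 2006]. With a bounded number of parents and a given node order, the problem is polynomial. Its complexity under other restrictions has been studied in detail [Ordyniak and Szeider, 2013, Ganian and Korchemna, 2021].

Maximal ancestral graphs (MAGs) extend Bayesian networks to systems with hidden common causes [Richardson and Spirtes, 2002]. Rantanen et al. [2021] brought exact search to MAGs by limiting each c-component to $c$ nodes and $p$ parent relations, which leaves polynomially many local scores. They showed that the usual recursion breaks down, since deleting a sink can destroy optimality and a MAG need not have a sink c-component. Their dynamic program therefore stores entire reachability relations, and their experiments reach about a dozen nodes. Other exact methods use integer programming [Chen et al., 2021, Ryšavý et al., 2025, Kook and Mogensen, 2026]. None of this work tells us whether a better algorithm could restore single-exponential time. NP-hardness cannot decide this, because BNSL is NP-hard too. Sparse MAGs can be learned in polynomial time from an independence oracle under faithfulness [Claassen et al., 2013], but that result does not concern optimizing a score on finite data.

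In this work, we answer the question under the Exponential Time Hypothesis (ETH): for fixed limits, a single-exponential algorithm exists exactly when $c=1$ or $p\le1$. The lower bound holds for Gaussian BIC, and for every class of MAGs that admits nodes with two parents and confounded pairs with one parent each. Under a second hypothesis, and unconditionally for dynamic programming, we obtain the tight bound $n^{\Theta(n)}$ for fixed $c,p\ge2$.

The proof rests on two observations. First, at weak correlations BIC is nearly a sum of weights on edges and colliders, and we can choose these weights through the covariance matrix. Second, a bidirected edge forbids *all* directed paths between its endpoints. A graph with $O(n)$ edges can therefore test many more than $O(n)$ constraints.

We borrow several tools from work on superexponential lower bounds [Lokshtanov et al., 2018]. Packing bits into words of logarithmic length, and guessing how often each label is used, follow Cygan et al. [2017]. Beneš networks were used for ETH lower bounds by Curticapean et al. [2025].

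## 2 SPARSE MAG STRUCTURE LEARNING

We consider graphs on $n$ nodes with directed and bidirected edges. An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *inducing* if each interior node is a collider and an ancestor of an endpoint.

**Definition 1** (MAG). *A graph is* ancestral *if, whenever an edge between $x$ and $y$ has an arrowhead at $x$, there is no directed path from $x$ to $y$. It is a* MAG *if, in addition, no inducing path joins two non-adjacent nodes.*

A *c-component* is a connected component of the bidirected part of the graph. Its *parent relations* are the directed edges that end in it, and together with them it forms a *local c-component*. Let $\mathcal G_{c,p}$ be the class of MAGs whose c-components have at most $c$ nodes and at most $p$ parent relations each.

**Definition 2** (pair MAG). *A* pair MAG *is a MAG in which every c-component is either one node with at most two parents, or two nodes with at most one parent each.*

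All pair MAGs belong to $\mathcal G_{c,p}$ when $c,p\ge2$. The following fact uses the argument of Rantanen et al. [2021, Lemma 1].

**Lemma 1.** *An ancestral graph is a MAG if each of its c-components has at most two nodes or at most one parent relation.*

*Proof.* Let $x,z_1,\dots,z_k,y$ be an inducing path with $k\ge1$. By ancestrality, $z_1$ is not an ancestor of $x$, so it is an ancestor of $y$. Likewise, $z_k$ is an ancestor of $x$ but not of $y$. An edge $x\to z_1$ would make $z_k$ an ancestor of $y$, so $x\leftrightarrow z_1$. By symmetry, $z_k\leftrightarrow y$. The whole path thus lies in one c-component. This c-component has at least three nodes and, since $x$ and $y$ have parents, at least two parent relations. $\square$

The Gaussian model $\mathcal M(G)$ consists of the matrices $(I-B)^{-1}\Omega(I-B)^{-\top}$. Here $B_{vu}$ may be nonzero only if $u\to v$, and $\Omega$ is positive definite with off-diagonal support on the bidirected edges. We use two facts from Richardson and Spirtes [2002]. Any two non-adjacent nodes $u,v$ of a MAG are m-separated by some set $Z$. For such a set, every $\Sigma\in\mathcal M(G)$ satisfies

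$$\Sigma_{uv}=\Sigma_{uZ}\Sigma_{ZZ}^{-1}\Sigma_{Zv}.\tag{1}$$

As $Z$ blocks every two-edge path $u,z,v$, a common neighbor $z$ belongs to $Z$ exactly when it is not a collider on that path.

For a sample of size $N$ with empirical covariance matrix $S$, put

$$\ell(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)-n,\qquad \ell(G)=\inf_{\Sigma\in\mathcal M(G)}\ell(\Sigma).$$

Up to a term independent of $G$, the BIC score is

$$s(G)=-\frac N2\bigl(\ell(G)+\tau|E(G)|\bigr),\qquad\tau=\frac{\ln N}{N}.\tag{2}$$

**Problem 1** (MAGSL). *Find a graph of maximum score in a class $\mathcal G$ of MAGs. In the* BIC version, *the input is $N$ and a rational positive definite matrix $S$. In the* table version, *the input gives a rational score for each local c-component, and a graph receives the sum of its local scores.*

For fixed $c$ and $p$ there are $n^{O(1)}$ local c-components, so $\mathcal G_{c,p}$ can be enumerated in time $n^{O(n)}$.

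We use two hypotheses. ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ [Impagliazzo et al., 2001]. The *linear-time hypothesis* states that some language accepted in linear time by a nondeterministic multitape Turing machine cannot be decided in time $2^{o(T)}$ on inputs of length $T$. Known simulations improve only the constant in the exponent [Kalyanasundaram et al., 2012]. We know of no implication between the two hypotheses.

**Theorem 1.** *Let $\mathcal G$ be any class of MAGs that contains all pair MAGs. The BIC version of MAGSL over $\mathcal G$ cannot be solved*

*(a) in time $2^{o(n\log\log n)}$, under ETH;*

*(b) in time $n^{o(n)}$, under the linear-time hypothesis.*

*This holds for $N=n^{O(1)}$ and correlation matrices $S$ with eigenvalues in $[1/2,3/2]$ and entries of $O(\log n)$ bits. It also holds if the input includes a node order that all directed edges must follow. Both bounds apply to the table version over $\mathcal G_{c,p}$ for all fixed $c,p\ge2$.*

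A *max-plus circuit* has local scores and real constants as inputs, and binary gates for maximum and sum. This is the standard model of dynamic programs whose subproblems do not depend on the numerical input [Jukna, 2015]. It covers the subset recursion for BNSL, as well as Algorithm 1 of Rantanen et al. [2021] on a full score table.

**Theorem 2.** *Let $\mathcal G$ be any class of ancestral graphs that contains all pair MAGs. A max-plus circuit that computes the optimal score over the $n$-node graphs of $\mathcal G$, for all real local scores, has $n^{\Omega(n)}$ gates.*

**Theorem 3.** *For fixed limits with $c=1$ or $p\le1$, the table version of MAGSL over $\mathcal G_{c,p}$ can be solved in time $2^n n^{O(1)}$.*

We prove the theorems in Section 5, after developing the reduction in the next two sections.

## 3 THE SCORE AT WEAK CORRELATIONS

The local BIC scores all come from one matrix, so they cannot be chosen independently. We show that enough freedom remains near the identity matrix.

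In this section $n\ge2$ and $0<\varepsilon\le n^{-k_0}$ for a sufficiently large absolute constant $k_0$. We write $O^*(x)$ for a number, or a matrix with entries, of absolute value at most $n^kx$. The exponent $k$ is an absolute constant that does not depend on $k_0$.

### 3.1 EXPANDING THE LIKELIHOOD

A two-edge path is *unshielded* if its endpoints are non-adjacent. Let $\Delta(G)$ be the set of node triples that form a triangle or an unshielded collider in $G$. Such triples also occur in the description of Markov equivalence by Hu and Evans [2020].

**Lemma 2.** *Let $S=I+P$, where $P$ is symmetric with zero diagonal and $|P_{uv}|\le2\varepsilon$. For every MAG $G$,*

$$\ell(G)=-\sum_{uv\in E(G)}P_{uv}^2+2\sum_{\{u,z,v\}\in\Delta(G)}P_{uz}P_{zv}P_{uv}+O^*(\varepsilon^4).$$

*Proof.* Let $\pi_{\rm tri}$, $\pi_{\rm col}$ and $\pi_{\rm non}$ be the sums of $P_{uz}P_{zv}P_{uv}$ over the triangles, unshielded colliders and unshielded non-colliders of $G$. Let $Q$ agree with $P$ on adjacent pairs and vanish elsewhere.

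Consider any $\Sigma=I+X\in\mathcal M(G)$ with $X=O^*(\varepsilon)$. Let $y$ be the Frobenius norm of $X-P$ restricted to the diagonal and the adjacent pairs, so that $y=O^*(\varepsilon)$. The power series of the inverse and the log-determinant give

$$\ell(\Sigma)=\tfrac12\|X-P\|_F^2-\tfrac12\|P\|_F^2-\tfrac23\operatorname{tr}X^3+\operatorname{tr}(X^2P)+O^*(\varepsilon^4).\tag{3}$$

For non-adjacent $u,v$, equation (1) gives

$$X_{uv}=\sum_{z\in Z}X_{uz}X_{zv}+O^*(\varepsilon^3).$$

Every such entry is therefore $O^*(\varepsilon^2)$. It follows that the terms in which $z$ is not a common neighbor are $O^*(\varepsilon^3)$. Hence

$$X_{uv}=\sum_{z}P_{uz}P_{zv}+O^*(\varepsilon y+\varepsilon^3),$$

where $z$ ranges over the common neighbors that are non-colliders on $u,z,v$. The first two terms of (3) thus sum to

$$\tfrac12y^2-\sum_{uv\in E(G)}P_{uv}^2-2\pi_{\rm non}+O^*(\varepsilon^2y+\varepsilon^4).$$

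Since $X=Q+O^*(y+\varepsilon^2)$, replacing $X$ by $Q$ in the cubic terms incurs an error of the same order. We have $\operatorname{tr}Q^3=6\pi_{\rm tri}$ and $\operatorname{tr}(Q^2P)=6\pi_{\rm tri}+2\pi_{\rm col}+2\pi_{\rm non}$. Altogether,

$$\ell(\Sigma)=-\sum_{uv\in E(G)}P_{uv}^2+2\pi_{\rm tri}+2\pi_{\rm col}+\tfrac12y^2+O^*(\varepsilon^2y+\varepsilon^4).\tag{4}$$

For the upper bound, give each edge $uv$ the parameter $P_{uv}$ and give $\Omega$ unit diagonal. Then $X=Q+O^*(\varepsilon^2)$, so $y=O^*(\varepsilon^2)$ in (4).

For the lower bound, note that $I\in\mathcal M(G)$ and $\ell(I)=0$. We may thus assume $\ell(\Sigma)\le0$. The eigenvalues $\mu_i>0$ of $\Sigma^{-1}S$ then satisfy

$$\sum_i(\mu_i-1-\ln\mu_i)=\ell(\Sigma)-\ln\det S\le-\ln\det S=O^*(\varepsilon^2).$$

Each summand is non-negative, so $\mu_i=1+O^*(\varepsilon)$. The symmetric matrix $S^{-1/2}\Sigma S^{-1/2}$ has eigenvalues $1/\mu_i$, which gives $X=O^*(\varepsilon)$. Now (4) applies. Completing the square in $y$ shows that its last two terms sum to at least $-O^*(\varepsilon^4)$. $\square$

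### 3.2 PRESCRIBING THE SCORE

Let $K$ be a triangle-free graph of candidate edges. Give each candidate edge $e$ an integer weight $\omega_e$ and each other pair $uv$ an integer weight $\kappa_{uv}$, all of absolute value at most $n^4$. A MAG is *supported on $K$* if all its adjacencies are candidate edges. For such a MAG, define

$$\operatorname{val}(G)=\sum_{e\in E(G)}\omega_e-\sum_{\text{colliders }u,z,v}\kappa_{uv}.$$

The second sum counts once each two-edge path whose middle node is a collider.

**Lemma 3.** *In polynomial time one can compute $S$ and $N$, with the properties listed in Theorem 1, such that:*

*(1) every MAG supported on $K$ has a higher BIC score than every MAG not supported on $K$; and*

*(2) among MAGs supported on $K$, a higher value implies a higher BIC score.*

*Proof.* Let $N=n^{5k_0}$ and $\theta=1/(2n^4)$. Choose a rational $\varepsilon>0$ of $O(\log n)$ bits with $|\varepsilon^2-\tau|\le\varepsilon^4$. Then $\varepsilon\le n^{-k_0}$. Put $S=I+P$, where $P$ has zero diagonal and

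$$P_{uv}=\begin{cases}\varepsilon+\varepsilon^2\theta\,\omega_{uv}&\text{if $uv$ is a candidate edge,}\\ \varepsilon\theta\,\kappa_{uv}&\text{otherwise.}\end{cases}$$

The eigenvalues of $S$ are within $2n\varepsilon\le1/2$ of $1$.

By (2), maximizing BIC means minimizing the cost $\ell(G)+\tau|E(G)|$. By Lemma 2, an edge $e$ contributes $\tau-P_e^2$ to this cost. For a candidate edge, the contribution is $-2\varepsilon^3\theta\omega_e+O^*(\varepsilon^4)$. For any other edge it is at least $\varepsilon^2/2$, since $|P_e|\le\varepsilon/2$. The triples contribute $O^*(\varepsilon^3)$ in total. This proves (1).

A MAG supported on $K$ has no triangles, and the endpoints of its two-edge paths never form a candidate edge. Each collider $u,z,v$ therefore contributes $2\varepsilon^3\theta\kappa_{uv}+O^*(\varepsilon^4)$. The cost is

$$-2\varepsilon^3\theta\operatorname{val}(G)+O^*(\varepsilon^4).$$

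Values are integers, and for large $k_0$ the error is less than $\varepsilon^3\theta$. This proves (2). $\square$

## 4 ENCODING LABELINGS IN MAGS

We next isolate the kind of constraint that ancestrality can test with few nodes.

**Problem 2** (block labeling). *The input consists of disjoint sets $U$ and $W$ of* left *and* right items, *a label set $\Lambda$, a list $\Lambda_x\subseteq\Lambda$ for each item $x$, a family of nonempty* blocks *$B\subseteq U\cup W$, and a* conflict relation *$\Gamma\subseteq\Lambda\times\Lambda$. A solution chooses labels $\lambda(x)\in\Lambda_x$ such that $(\lambda(u),\lambda(v))\notin\Gamma$ whenever $u\in U$ and $v\in W$ share a block. Decide whether a solution exists.*

The *size* of an instance is

$$m=|U|+|W|+\sum_B|B|+|\Lambda|^2.$$

A block is charged for its members, although it constrains pairs of members. The lists are not charged at all, as they will be stored in the covariance matrix.

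### 4.1 THE TEMPLATE

The *histogram* of a labeling gives, for each label $a$, the number $h(a)$ of left items with that label. There are at most $(m+1)^{\sqrt m}=2^{o(m)}$ histograms. We fix one and build a mixed graph $K$, called the *template*.

The *principal nodes* of $K$, each with a set of *inputs*, are as follows.

| Principal node | One for each | Inputs |
|---|---|---|
| $s_{a,i}$ | $a\in\Lambda$ and $1\le i\le h(a)$ | none |
| $\alpha_a$ | $a\in\Lambda$ | all $s_{a,i}$ |
| $\beta_b$ | $b\in\Lambda$ | all $\alpha_a$ with $(a,b)\in\Gamma$ |
| $r_v$ | $v\in W$ | none |
| $\gamma_B$ | block $B$ | all $r_v$ with $v\in B$ |
| $t_u$ | $u\in U$ | all $\gamma_B$ with $u\in B$ |

For each principal node $z$, with inputs $x_1,\dots,x_j$ where $j\ge0$, we add a *link*. It has fresh nodes $z',z'',z_0,\dots,z_{2j+2}$ and the edges

$$z'\to z_0\leftarrow z'',\qquad z_0\to z_1\to\cdots\to z_{2j+2}\to z,\qquad x_i\to z_{2i}\quad(1\le i\le j).$$

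These edges are *mandatory*. The template also has the *optional* edges

$$\beta_b\to r_v\quad(b\in\Lambda_v),\qquad\qquad s_{a,i}\leftrightarrow t_u\quad(a\in\Lambda_u).$$

It has $n=O(m)$ nodes. Its directed part is acyclic, since directed paths between principal nodes run down the table.

A *selection* is a subgraph of $K$ with all mandatory edges, exactly one optional edge at each $r_v$ and each $t_u$, and at most one at each $s_{a,i}$. It encodes a labeling: $\lambda(v)=b$ if $\beta_b\to r_v$, and $\lambda(u)=a$ if $s_{a,i}\leftrightarrow t_u$. Every labeling from the lists with histogram $h$ is encoded by some selection.

**Lemma 4.** *A selection is ancestral if and only if it encodes a solution. In that case it is a pair MAG.*

*Proof.* A selection has no directed cycle, and each $t_u$ is a sink. Ancestrality therefore fails exactly when some edge $s_{a,i}\leftrightarrow t_u$ is accompanied by a directed path from $s_{a,i}$ to $t_u$. The principal nodes on such a path must be

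$$s_{a,i},\ \alpha_a,\ \beta_b,\ r_v,\ \gamma_B,\ t_u.$$

This path exists exactly when $(a,b)\in\Gamma$, $\lambda(v)=b$ and $u,v\in B$. As $\lambda(u)=a$, this is precisely a conflict.

Every node of a selection has at most two parents. The bidirected edges form a matching, and their endpoints have one parent each. Lemma 1 gives maximality. $\square$

### 4.2 FORCING A SELECTION

We use the skeleton of $K$ as the graph of candidate edges. Each link is a tree in which principal nodes are leaves at mutual distance at least four. A cycle containing a mandatory edge thus has length at least five. The optional edges form a bipartite graph. Consequently, the skeleton is triangle-free, and its four-cycles contain only optional edges.

We *prescribe* a status, collider or non-collider, for every two-edge path of $K$. A path containing a mandatory edge is prescribed the status that it has in $K$. A path of two optional edges is prescribed to be a non-collider. Two distinct two-edge paths with the same endpoints form a four-cycle, so the prescribed status depends only on the endpoints.

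Call a MAG supported on $K$ *legal* if it has all mandatory adjacencies and each of its two-edge paths has the prescribed status. Every ancestral selection is legal.

**Lemma 5.** *A legal MAG has at most $|U|+|W|$ optional edges. If it has exactly that many, the labeling instance has a solution.*

*Proof.* Consider the link of a principal node $z$. The collider $z',z_0,z''$ gives an arrowhead at $z_0$. The non-collider $z',z_0,z_1$ then forces $z_0\to z_1$. Continuing along the link, we obtain $z_0\to\cdots\to z_{2j+2}\to z$.

Every other edge at $z$ forms a two-edge path with the mandatory edge $z_{2j+2}\to z$. Its mark at $z$ is therefore the same as in $K$. This holds for all principal nodes, so all edges $x_i\to z_{2i}$ and all optional edges are oriented as in $K$. Only the marks at the leaves $z'$ and $z''$ may differ.

Two optional edges at a node $r_v$, $t_u$ or $s_{a,i}$ would now form a collider, which is not permitted. This proves the bound. If it is attained, the optional edges are those of a selection. A conflict in its labeling would give the directed path in the proof of Lemma 4. That path avoids all leaves $z',z''$, so it would violate the ancestrality of the given MAG. $\square$

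**Lemma 6.** *Suppose that one of the problems in Theorem 1 can be solved in time $f(n)$, with $f$ non-decreasing. Then block labeling can be solved in time $2^{o(m)}f(O(m))$.*

*Proof.* Fix a histogram and its template. For a MAG $G$ supported on $K$, let $x_e\in\{0,1\}$ indicate that the adjacency $e$ is present. For a two-edge path $\sigma$ of $K$, let $y_\sigma\in\{0,1\}$ indicate that $\sigma$ is present in $G$ as a collider. Each prescribed collider $\sigma$ has a mandatory edge. Fix one, and call the other edge $e(\sigma)$. Define

$$\operatorname{viol}(G)=\sum_{e\text{ mandatory}}(1-x_e)+\sum_{\substack{\sigma\text{ prescribed}\\ \text{non-collider}}}y_\sigma+\sum_{\substack{\sigma\text{ prescribed}\\ \text{collider}}}(x_{e(\sigma)}-y_\sigma).$$

All terms are non-negative, and they all vanish exactly when $G$ is legal. Up to an additive constant,

$$\sum_{e\text{ optional}}x_e-n^2\operatorname{viol}(G)\tag{5}$$

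has the form $\operatorname{val}(G)$. Indeed, the coefficient of $y_\sigma$ depends only on the endpoints of $\sigma$, and all coefficients have absolute value at most $n^4$.

Expression (5) is negative for illegal graphs. By Lemma 5, it can reach $|U|+|W|$ only if the labeling instance has a solution. Conversely, by Lemma 4, a solution with the chosen histogram gives a pair MAG that reaches this number. That MAG follows any topological order of the directed part of $K$, so such an order may be supplied with the input.

For each histogram, we apply Lemma 3, find a BIC-optimal graph, and test whether (5) equals $|U|+|W|$. The optimum is supported on $K$ because the class contains the empty graph. This decides the labeling instance.

For the table version, observe that $\operatorname{val}$ is a sum of local scores. We charge each edge to the c-component containing its arrowheads, and each collider to the c-component of its middle node. Local c-components with an edge outside $K$ receive a sufficiently negative score. $\square$

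## 5 THE COMPLEXITY OF EXACT SEARCH

### 5.1 A LOWER BOUND UNDER ETH

We now compress a formula with $M$ clauses into a labeling instance of size $O(M/\log\log M)$. A label holds $\Theta(\log M)$ bits. The difficulty is that these bits must reach many different clauses. Blocks overcome it by comparing the bits of one label with those of many others.

We use the rearrangeability theorem of Beneš [1965]: every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, each of which changes only one fixed coordinate. The factors can be found in time polynomial in $2^d$.

**Lemma 7.** *A 3-SAT formula with $M$ clauses can be transformed in polynomial time into an equivalent block labeling instance of size $O(M/\log\log M)$.*

*Proof.* Replace each variable by copies joined in a cycle of implications, so that each variable occurs at most three times. The formula still has $O(M)$ variables and clauses. Choose $d$ with $2^d=\Theta(M)$ such that $2^{d-2}$ bounds both numbers. We may assume that $M$ is large.

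A *quad* is a set of four points of $\{0,1\}^d$ that differ only in the first two coordinates. Assign distinct quads to the variables and, separately, distinct quads to the clauses. Give each occurrence of a variable its own point in the variable's quad and its own point in the clause's quad. Extend this correspondence to a permutation $\rho$ of the cube. The formula is satisfiable exactly when some $\phi:\{0,1\}^d\to\{0,1\}$ is constant on each quad and $\phi\circ\rho^{-1}$ satisfies each clause on its quad.

Put $k=\lfloor\log_2(d/5)\rfloor$ and $w=2^k$, so $d/10<w\le d/5$. Grouping the Beneš factors $k$ at a time gives

$$\rho=\rho_q\circ\cdots\circ\rho_1,\qquad q=O(d/k),$$

where $\rho_j$ changes only coordinates in a set $I_j$ of size $k$. Let $\rho_0$ and $\rho_{q+1}$ be the identity, with $I_0=I_{q+1}=\{1,\dots,k\}$. Put $I_{-1}=I_{q+2}=\emptyset$.

*Items.* For $0\le j\le q+1$, layer $j$ has one item for each subcube $C$ with free coordinates $I_j$. This subcube has $w$ points, and $\rho_j$ maps it to itself. Items in even layers are left items, and the others are right items.

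*Labels.* A label consists of a layer number $j$, an address, and two functions $\phi,\psi:\{0,1\}^{I_j}\to\{0,1\}$. The address assigns values to the coordinates in $(I_{j-1}\cup I_{j+1})\setminus I_j$.

*Lists.* The label of an item $C$ must have the item's layer number and must agree with $C$ in its address. Viewing $\phi$ and $\psi$ as functions on $C$, we require $\psi\circ\rho_j=\phi$. In layer $0$ we also require that $\phi$ is constant on each quad. In layer $q+1$ we require that $\psi$ satisfies the clauses whose quads lie in $C$.

*Blocks.* For $0\le j\le q$, each subcube with free coordinates $I_j\cup I_{j+1}$ gives a block. It consists of the items of layers $j$ and $j+1$ that lie in this subcube.

*Conflicts.* The address and the function $\psi$ of a layer-$j$ label define a partial function on $\{0,1\}^{I_j\cup I_{j+1}}$. So do the address and the function $\phi$ of a layer-$(j+1)$ label. The two labels conflict if these partial functions disagree at some point. This condition depends only on the labels.

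In a labeling from the lists, layer $j$ defines functions $\phi_j$ and $\psi_j=\phi_j\circ\rho_j^{-1}$ on the whole cube. Each point lies in one item of layer $j$ and one of layer $j+1$, and these two items share a block. There are thus no conflicts exactly when $\psi_j=\phi_{j+1}$ for all $j\le q$. In that case $\psi_{q+1}=\phi_0\circ\rho^{-1}$. Hence the instance has a solution exactly when the formula is satisfiable.

There are $(q+2)2^d/w=O(M/k)=O(M/\log\log M)$ items, each in at most two blocks. Finally, $|\Lambda|\le(q+2)4^k4^w$, so $|\Lambda|^2\le M^{4/5}(\log M)^{O(1)}$. $\square$

*Proof of Theorem 1(a).* By Lemma 6, an algorithm with running time $2^{o(n\log\log n)}$ would solve block labeling in time $2^{o(m\log\log m)}$. By Lemma 7, it would decide 3-SAT in time $2^{o(M)}$, contradicting ETH. $\square$

### 5.2 A TIGHT CONDITIONAL BOUND

An *equality system* has $q$ records, each with a constant number $g$ of fields over a set of $D$ values. Each record has a list of permitted contents. Some pairs of fields in distinct records must be equal, and each field occurs in at most one such equality.

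**Lemma 8.** *An equality system can be expressed as a block labeling instance of size $O(q+D^{2g})$. The left items are the records, their labels specify the contents, and the solutions correspond one to one.*

*Proof.* Color the records with $g+1$ colors so that records joined by an equality have different colors. The label of a record consists of its color and a permitted content.

Suppose that an equality joins field $i$ of a record of color $\chi$ to field $i'$ of a record of color $\chi'$. Add a right item whose list contains $(\chi,i,\chi',i',x)$ for every value $x$. Put this item and the two records in a block. Such a label conflicts with the left labels of color $\chi$ whose field $i$ is not $x$, and with those of color $\chi'$ whose field $i'$ is not $x$.

The right item has a conflict-free label exactly when the equality holds, and that label is unique. There are $O(q)$ items and $O(D^g)$ labels. $\square$

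*Proof of Theorem 1(b).* Fix a nondeterministic multitape machine and an input on which it runs for at most $T$ steps, with $T$ linear in the input length. We let the machine idle after halting. As in Hopcroft et al. [1977], divide time into $q=\lceil T/w\rceil$ phases of $w$ steps, and divide each tape into segments of $w$ cells.

During a phase, a head stays in a *window* formed by its starting segment and the two neighboring segments. We enumerate the segments occupied by the heads at all phase boundaries. There are $2^{O(q)}$ possibilities.

For each possibility, create one record per phase. For both the start and the end of the phase, it has a control field and one field for each window segment. The control field holds the state and the offsets of the heads within their segments.

A content is permitted if it describes $w$ possible steps that agree with the chosen head segments. We also require that segments appearing in a window for the first time have their initial contents, that the first phase starts with the initial control, and that the last phase ends in an accepting state.

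Equalities pass the control from each phase to the next. They also pass each segment to the next phase whose window contains it. The machine accepts exactly when one of these systems has a solution.

The number of fields is constant and $D=2^{O(w)}$. Taking $w$ to be a small enough constant multiple of $\log T$, Lemma 8 gives size $m=O(T/\log T)$. By Lemma 6, an $n^{o(n)}$ algorithm would decide acceptance in time $2^{O(q)}m^{o(m)}=2^{o(T)}$. This contradicts the linear-time hypothesis. $\square$

### 5.3 AN UNCONDITIONAL BOUND FOR DYNAMIC PROGRAMMING

We combine the template with the parse-tree method of Jerrum and Snir [1982].

*Proof of Theorem 2.* A *parse tree* is obtained by unfolding the circuit from its output, keeping one input of each maximum gate and both inputs of each sum gate. Associate with it the vector that counts the local c-components at its leaves.

Scaling all local scores by a factor tending to infinity removes the effect of the constants. These vectors therefore have the same convex hull as the incidence vectors of the graphs in $\mathcal G$. An integer point in the convex hull of 0/1 vectors is one of those vectors, and each of them is a vertex. Thus every parse tree describes a graph in $\mathcal G$, and every such graph has a parse tree.

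For all large even $q$, there is a cubic graph on $q$ vertices in which every set of between $q/3$ and $2q/3$ vertices has at least $\eta q$ outgoing edges, where $\eta>0$ is an absolute constant [Bollobás, 1988]. Form an equality system with one record per vertex, one field per incident edge, one equality per edge, and unrestricted lists. Take $D=\lfloor q^{1/6}\rfloor$. The system has $D^{3q/2}$ solutions, and Lemma 8 gives an instance of size $O(q)$.

Some histogram is shared by at least $D^{3q/2}2^{-o(q)}$ solutions. Choose $q=\Theta(n)$ so that its template has at most $n$ nodes, and pad the template with isolated nodes. For each of these solutions, fix a selection encoding it. By Lemma 4 this is a pair MAG, so we can also fix a parse tree for it.

Each leaf of the tree covers at most one of the $q$ nodes $t_u$. By descending into the child that covers the most, we find a subtree that covers between $q/3$ and $2q/3$ of them. Assign the solution to the gate at the root of this subtree.

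Suppose that two solutions are assigned to the same gate. Replacing the subtree of the first by that of the second gives another parse tree, and hence an ancestral graph. Its c-components partition the nodes, so the two subtrees cover the same nodes. Let $U'$ be the set of records whose nodes $t_u$ they cover.

Every local c-component of the new graph comes from a selection, so the new graph is a selection too. By Lemma 4 it encodes a solution. This solution agrees with the second on $U'$ and with the first on $U\setminus U'$. The two original solutions must therefore give the same value to every edge of the cubic graph that leaves $U'$.

At most $D^{3q/2-\eta q}$ solutions are thus assigned to any gate. The circuit has at least $D^{\eta q}2^{-o(q)}=n^{\Omega(n)}$ gates. $\square$

### 5.4 A SINGLE-EXPONENTIAL ALGORITHM FOR THE REMAINING LIMITS

For $p=1$ there may still be no sink c-component. However, the cycles among c-components are then simple enough to handle one at a time.

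*Proof of Theorem 3.* The case $c=1$ is BNSL [Silander and Myllymäki, 2006]. Let $p\le1$. By Lemma 1, it suffices to enforce ancestrality.

Take local c-components that partition the nodes, and contract each to one vertex. The resulting directed graph has in-degree at most one. Its cycles, including loops, are therefore disjoint, and no arc enters a cycle from outside.

Consider such a cycle $C_1,\dots,C_k$. Write its parent relations as $a_i\to b_i$, with $b_i,a_{i+1}\in C_i$ and indices taken cyclically. Define the *gap* at $C_i$ to be $0$ if $b_i=a_{i+1}$, $1$ if $b_i\leftrightarrow a_{i+1}$, and $2$ otherwise.

A violation of ancestrality is a directed cycle, or a directed path closed by one bidirected edge. In either case, its directed edges contract to exactly one of the cycles above. The original graph is thus ancestral if and only if the gaps on each cycle sum to at least two.

It follows that the ancestral graphs within the limits are exactly those built by the following steps, each using nodes not yet placed.

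1. Add a local c-component that has no parent, or whose parent is already placed.
2. Add a cycle $C_1,\dots,C_k$ of total gap at least two, one local c-component at a time.

Between steps, we need to remember only the set of placed nodes. During the second step, we also remember $a_1$, the latest local c-component, and the gap so far, capped at two. This gives an acyclic state graph with $2^n n^{O(1)}$ states and transitions. Weighting each addition by its local score, a longest path from the empty set to the full set, with no cycle left open, yields an optimal MAG. $\square$

## 6 CONCLUSION

Under ETH, exact MAG structure learning with fixed limits admits a single-exponential algorithm precisely when $c=1$ or $p\le1$. Confounded pairs together with nodes that have two parents already make Gaussian BIC optimization superexponential, even with a given order. Ancestrality alone is responsible, as maximality is automatic for these graphs. The superexponential state space of the dynamic program of Rantanen et al. [2021] is unavoidable for any max-plus recursion.

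These are worst-case results, and our instances use correlations near the threshold at which BIC accepts an edge. They leave room for faster methods on data with stronger signals. It also remains open whether ETH alone excludes time $n^{o(n)}$ for fixed $c,p\ge2$.
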